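# Sharp Error Estimates for the Regularized Optimality System in Bilevel $\ell_1$ Parameter Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of weights in finite-dimensional variational models with $\ell_1$ analysis priors. For denoising, Kunisch and Pock obtained an optimality system for this bilevel problem as a limit of regularized systems. They left open the error in terms of the regularization parameter $\varepsilon$, and the case of a singular forward operator. We treat both, for all data and without constraint qualifications or second-order conditions. For small $\varepsilon$, every stationary point of the regularized problem lies, together with its adjoint variables, within $O(\varepsilon^{1/2})$ of an exact solution of the limiting system. The bound is $O(\varepsilon^{2/3})$ if the nonzero weights stay away from zero. The exponent $2/3$ is attained with a single weight, and $1/2$ cannot be improved uniformly in the number of weights. A rescaled regularization gives $O(\varepsilon)$ for all weights. The same rates hold for minimizers. For small $\varepsilon$, one linear program turns a sufficiently accurate regularized solution into an exact solution of the limiting system.

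**Key words.** bilevel optimization, parameter learning, nondifferentiable optimization, optimality system, smoothing, error bound

**AMS subject classifications.** 49J52, 49N45, 90C33, 68U10

## 1. Introduction.

The quality of a variational reconstruction depends on the weights given to its priors. If a ground truth $g$ is known for the data $f$, these weights can be learned from

$$
\begin{cases}
\min\limits_{\vartheta\ge0,\;x}\ \mathcal E(x)=\|x-g\|^2\\[1mm]
\text{subject to } x\in S(\vartheta)=\arg\min\limits_{y}\ \sum_{k=1}^q\vartheta_k\|K_ky\|_1+\frac12\|Ay-f\|^2 .
\end{cases}\tag{1.1}
$$

Kunisch and Pock [10] studied (1.1) for $A=I$. They replaced the absolute value by a $C^2$ function that differs from it only on $(-\varepsilon,\varepsilon)$. Their Theorem 4.3 derives an optimality system for (1.1) by letting $\varepsilon\to0$ along a subsequence, and their Theorem 4.7 gives local superlinear convergence of a semismooth Newton method for fixed $\varepsilon$. Neither result says how far the computed point is from a solution of the nonsmooth system. This question and the extension to singular $A$ are stated as open in [10, sections 4.4 and 2].

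Later work has mainly sharpened the necessary conditions. For strongly convex data terms, De los Reyes and Villacís [7] obtained Mordukhovich (M-) and Bouligand stationarity, and De los Reyes [5] obtained strong stationarity under rank conditions. For polyhedral problems such as (1.1), M-stationarity also follows from general theory [14, 19]. Coderivative conditions and single-loop methods are developed in [17]. Regularized bilevel problems are analyzed in [1, 6, 15], and $\Gamma$-convergence is proved in [6].

The closest results with rates concern smoothing and relaxation of complementarity constraints, due to Ralph and Wright [13] and Bouza and Still [3]. They hold near solutions that satisfy constraint qualifications and second-order conditions. Such hypotheses are problematic for (1.1), because the rows of an overcomplete filter bank that vanish at a solution are typically linearly dependent, and the weights need not be unique. We know of no earlier rate for the stationary points of the regularized version of (1.1).

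Our main result, Theorem 3.3, replaces the passage to the limit in [10, Theorem 4.3] by an error bound. It holds for arbitrary $A$, $K_k$, $f$, $g$ and small $\varepsilon$. It covers all exact and approximate stationary points, with no boundedness assumption, and it includes the adjoint variables. The rates are as follows.

| Regularization | Weights | Error | Sharpness |
|---|---|---|---|
| that of [10] | arbitrary | $O(\varepsilon^{1/2})$ | order $\varepsilon^{(q+1)/(2q+1)}$ occurs for each $q$ |
| that of [10] | zero or bounded below | $O(\varepsilon^{2/3})$ | attained for $q=1$ |
| rescaled | arbitrary | $O(\varepsilon)$ | attained for $q=1$ |

The limiting system is of Clarke type. As a bare necessary condition it is weaker than M-stationarity, and our contribution is the estimate. Remark 3.4 shows that the estimate would be false for the M-stationarity system.

Section 2 introduces the regularizations and two tools. Section 3 contains the error bound, its consequences for minimizers, and the recovery of exact solutions. Section 4 proves sharpness. The proof of Theorem 3.3 is in the appendix.

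## 2. Preliminaries.

Let $A\in\mathbb R^{d\times n}$, $K_k\in\mathbb R^{m\times n}$, $f\in\mathbb R^d$ and $g\in\mathbb R^n$ be arbitrary. Several training pairs are covered by stacking. We stack the $K_k$ into one matrix $K$, and write $R_k$ for the set of indices of the rows that come from $K_k$. Throughout,

$$
\theta_i=\vartheta_k\ \ (i\in R_k),\qquad a=Kx,\qquad b=Kp,\qquad L=\begin{pmatrix}A\\K\end{pmatrix}.
$$

Norms are Euclidean unless marked otherwise. The letters $C,c$ denote positive constants independent of $\varepsilon$.

The regularization of the absolute value used in [10] is

$$
n_\varepsilon(t)=-\frac{t^4}{8\varepsilon^3}+\frac{3t^2}{4\varepsilon}+\frac{3\varepsilon}8\quad(|t|<\varepsilon),\qquad n_\varepsilon(t)=|t|\quad(|t|\ge\varepsilon).
$$

It is even, convex and $C^2$, with $|n_\varepsilon'|\le1$ and $0\le n_\varepsilon(t)\le\max(|t|,\varepsilon)$. We replace the subdifferential of $t\mapsto\theta|t|$ by one of two functions $h_\varepsilon(t,\theta)$, each with a width $w_\varepsilon(\theta)$:

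$$
h_\varepsilon(t,\theta)=\theta\,n_\varepsilon'(t),\qquad w_\varepsilon(\theta)=\varepsilon,\tag{P}
$$

$$
h_\varepsilon(t,\theta)=\tfrac12\big[n_\varepsilon(t/\varepsilon+\theta)-n_\varepsilon(t/\varepsilon-\theta)\big],\qquad w_\varepsilon(\theta)=\varepsilon(\theta+\varepsilon).\tag{S}
$$

The product form (P) is that of [10]. The rescaled form (S) is a $C^2$ version of the projection of $t/\varepsilon$ onto $[-\theta,\theta]$. It is a variant of the locally smoothed Huber regularization of De los Reyes [4].

In both cases $h_\varepsilon$ is $C^1$. For $\theta\ge0$ it is odd and nondecreasing in $t$, and

$$
\begin{cases}
|h_\varepsilon|\le\theta,\qquad|\partial_\theta h_\varepsilon|\le1,\\
h_\varepsilon=\theta\operatorname{sgn}t,\quad\partial_th_\varepsilon=0,\quad\partial_\theta h_\varepsilon=\operatorname{sgn}t\qquad\text{if }|t|\ge w_\varepsilon(\theta).
\end{cases}\tag{2.1}
$$

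Our first tool is Hoffman's bound [9]. For each matrix $G$ there is a constant $H$ such that

$$
\operatorname{dist}(z,P)\le H\|\max(0,Gz-y)\|\tag{2.2}
$$

for all $z$ and $y$ with $P=\{z':Gz'\le y\}\ne\emptyset$. If $P=\emptyset$, then by Farkas' lemma the violation $\|\max(0,Gz-y)\|$ has a positive lower bound independent of $z$.

The second tool is a form of the bound of Stewart [16] and Todd [18]. We include the proof because the diagonal matrix may be singular.

**Lemma 2.1.** *There is $\chi=\chi(L)$ such that $\|DLv\|\le\chi\|L^TDLv\|$ for all $v$ and all diagonal $D\ge0$.*

*Proof.* Otherwise there are unit vectors $z^j=D^jLv^j$ with $L^Tz^j\to0$. After passing to a subsequence, all $z^j$ have the same sign vector and $z^j\to z$, with $\|z\|=1$ and $L^Tz=0$. If $z_i\neq0$, then $z_i^1$, and hence $(Lv^1)_i$, has the sign of $z_i$. Thus $\langle z,Lv^1\rangle>0$, contradicting $L^Tz=0$. ∎

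## 3. The $\ell_1$ model.

### 3.1. Problem formulation and existence.

Let $\Gamma=\{(\vartheta,x):\vartheta\ge0,\ x\in S(\vartheta)\}$. Local and strict local solutions of (1.1) refer to the pair $z=(\vartheta,x)\in\Gamma$, and we call $x$ the state.

We have $x\in S(\vartheta)$ if and only if $A^T(Ax-f)+K^Tu=0$ for some $u$ such that each row satisfies one of

$$
u_i=\theta_i,\ a_i\ge0;\qquad u_i=-\theta_i,\ a_i\le0;\qquad|u_i|\le\theta_i,\ a_i=0 .
$$

Hence $\Gamma$ and its projection onto the states are finite unions of polyhedra. In particular they are closed, and (1.1) has a solution.

The regularized problem is

$$
\min_{\vartheta\ge0,\;x}\mathcal E(x)\quad\text{subject to}\quad G_\varepsilon(\vartheta,x):=A^T(Ax-f)+K^T\big(h_\varepsilon(a_i,\theta_i)\big)_i=0.\tag{3.1}
$$

Denote its feasible set by $\Gamma_\varepsilon$. The constraint says that $x$ belongs to the set $S_\varepsilon(\vartheta)$ of minimizers of $\frac12\|Ax-f\|^2+\sum_i\int_0^{a_i}h_\varepsilon(t,\theta_i)\,dt$. Both lower-level objectives are coercive functions of $Ax$ and of those $K_kx$ with $\vartheta_k>0$. So $S(\vartheta)$ and $S_\varepsilon(\vartheta)$ are nonempty.

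The next result shows that regularization preserves the whole lower-level solution set. The exchange argument is adapted from proximity theorems in separable convex optimization [8].

**Proposition 3.1.** *The Hausdorff distance between $S(\vartheta)$ and $S_\varepsilon(\vartheta)$ is at most $Cw$, where $w=\max_kw_\varepsilon(\vartheta_k)$ and $C$ depends only on $A$ and $K$.*

*Proof.* Take any $x\in S(\vartheta)$ and $\tilde x\in S_\varepsilon(\vartheta)$. Put $\zeta=L(\tilde x-x)$ and choose signs $\sigma_i$ with $\sigma_i\zeta_i=|\zeta_i|$. The linear system

$$
\min(w,|\zeta_i|)\le\sigma_i(Le)_i\le|\zeta_i|\quad\text{for all }i
$$

is solved by $e=\tilde x-x$, and $e=0$ violates each inequality by at most $w$. Only finitely many coefficient matrices occur, so (2.2) gives a solution with $\|e\|\le Cw$. Let $y=Lx$, $s=Le$ and $l=\zeta-s$. If $l_i\ne0$, then $s_i$ has the sign of $l_i$ and $|s_i|\ge w$.

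Write the exact and regularized objectives as $F(x)=\sum_i\varphi_i((Lx)_i)$ and $\tilde F(x)=\sum_i\tilde\varphi_i((Lx)_i)$. We claim that

$$
\varphi_i(y_i+l_i)-\varphi_i(y_i)\le\tilde\varphi_i(y_i+s_i+l_i)-\tilde\varphi_i(y_i+s_i).
$$

For a row of $A$ this follows from convexity, since $\varphi_i=\tilde\varphi_i$. For a row of $K$ with $l_i>0$, integrate the inequality $\theta_i\operatorname{sgn}t\le h_\varepsilon(t+s_i,\theta_i)$, which holds for $t\ne0$ by (2.1). The case $l_i<0$ is symmetric. Summation gives

$$
0\le F(\tilde x-e)-F(x)\le\tilde F(\tilde x)-\tilde F(x+e)\le0 .
$$

Thus $\tilde x-e\in S(\vartheta)$ and $x+e\in S_\varepsilon(\vartheta)$. ∎

### 3.2. Optimality system.

The limiting system for $(\vartheta,x,u,p,\eta)$ asks that, for some $\lambda$ with $\|\lambda\|_\infty\le1$ and all $i$ and $k$,

$$
\begin{cases}
A^T(Ax-f)+K^Tu=0,\qquad u_i=\theta_i\lambda_i,\qquad\lambda_ia_i=|a_i|,\\
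A^TAp+K^T\eta=-(x-g),\\
\min\big(\vartheta_k,\sum_{i\in R_k}\lambda_ib_i\big)=0,\\
\eta_ia_i=0,\qquad(1-|\lambda_i|)\,b_i=0,\qquad\eta_ib_i\ge0 .
\end{cases}\tag{3.2}
$$

We then call $(\vartheta,x)$ a *stationary pair* and $x$ a *stationary state*. For $A=I$, the vector $\xi=K^T\eta$ satisfies

$$
\langle\xi,x\rangle=0,\qquad\langle\xi,p\rangle\ge0,\qquad\langle x-g,p\rangle=-\|p\|^2-\langle\xi,p\rangle\le0.
$$

So (3.2) implies the system (4.14) of [10].

A *pattern* $\pi$ consists of a set $\mathcal J\subset\{1,\dots,q\}$, a partition $\mathcal I,\mathcal B,\mathcal A$ of the rows of $K$, and signs $\sigma_i,\tau_i\in\{-1,1\}$. Put $c_k=\sum_{i\in R_k\setminus\mathcal A}\sigma_ib_i$. Let $P_\pi$ be the polyhedron of all $(\vartheta,x,u,p,\eta)$ with

$$
\begin{cases}
\vartheta\ge0,\quad A^T(Ax-f)+K^Tu=0,\quad A^TAp+K^T\eta=-(x-g),\\
u_i=\sigma_i\theta_i,\quad\sigma_ia_i\ge0,\quad\eta_i=0&(i\in\mathcal I),\\
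u_i=\sigma_i\theta_i,\quad a_i=0,\quad\tau_ib_i\ge0,\quad\tau_i\eta_i\ge0&(i\in\mathcal B),\\
|u_i|\le\theta_i,\quad a_i=0,\quad b_i=0&(i\in\mathcal A),\\
\vartheta_k=0,\quad c_k\ge0&(k\in\mathcal J),\\
c_k=0&(k\notin\mathcal J).
\end{cases}\tag{3.3}
$$

**Lemma 3.2.** *The solution set of (3.2) is the union of the $P_\pi$, and $x$ is constant on each $P_\pi$. Hence the set of stationary pairs is closed, and there are finitely many stationary states.*

*Proof.* A point of $P_\pi$ solves (3.2) with $\lambda_i=\sigma_i$ off $\mathcal A$, and with any $\lambda_i\in[-1,1]$ satisfying $u_i=\theta_i\lambda_i$ on $\mathcal A$.

Conversely, given a solution of (3.2), take $\mathcal J=\{k:\vartheta_k=0\}$, $\mathcal I=\{i:a_i\ne0\}$ and $\mathcal A=\{i:|\lambda_i|<1\}$. Let $\sigma_i=\lambda_i$ off $\mathcal A$, and let $\tau_i$ be a common sign of $b_i$ and $\eta_i$. The solution then lies in $P_\pi$.

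For two points of $P_\pi$, the second marked by primes, we have $\langle\eta,a'-a\rangle=0$. Therefore

$$
\langle x-g,x'-x\rangle=-\langle p,A^TA(x'-x)\rangle=\langle b,u'-u\rangle=\sum_k(\vartheta_k'-\vartheta_k)c_k=0 .
$$

Exchanging the two points and adding gives $x=x'$. The last assertion follows because projections of polyhedra are closed. ∎

We turn to the regularized system. For a triple $(\vartheta,x,p)$ with $\vartheta\ge0$, set

$$
u_i=h_\varepsilon(a_i,\theta_i),\qquad\lambda_i=\partial_\theta h_\varepsilon(a_i,\theta_i),\qquad\eta_i=\partial_th_\varepsilon(a_i,\theta_i)\,b_i .\tag{3.4}
$$

The triple is *$\delta$-stationary* if, for all $k$,

$$
\|G_\varepsilon(\vartheta,x)\|\le\delta,\qquad\|A^TAp+K^T\eta+x-g\|\le\delta,\qquad\Big|\min\Big(\vartheta_k,\sum_{i\in R_k}\lambda_ib_i\Big)\Big|\le\delta .\tag{3.5}
$$

For (P), $A=I$ and $\delta=0$, this is the system (4.13) of [10].

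Given such a triple and a threshold $\rho>0$, call row $i$ *outer* if $|a_i|\ge w_\varepsilon(\theta_i)$ and *inner* otherwise. The *associated pattern* is defined as follows, where the sign of $0$ is taken to be $1$.

- $\mathcal J=\{k:\vartheta_k\le\rho\}$, and $\mathcal I$ is the set of outer rows.
- $\mathcal A$ is the set of inner rows with $\theta_i>\rho$ and $|b_i|\le\rho(1+|\eta_i|)$. The other inner rows form $\mathcal B$.
- $\tau_i$ is the sign of $b_i$.
- $\sigma_i=\tau_i$ on inner rows with $\theta_i\le\rho$. On all other rows, $\sigma_i$ is the sign of $a_i$.

**Theorem 3.3.** *For arbitrary $A,K,f,g$ there are $C>0$ and $\varepsilon_0\in(0,1]$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $(\vartheta,x,p)$ be $\rho$-stationary in one of two situations.*

(a) *The regularization is (P), $\rho=(\varepsilon^2/\omega)^{1/3}$ for some $\omega\in[\varepsilon^{1/2},1]$, and no $\vartheta_k$ lies in the open interval $(\rho,\omega)$.*

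(b) *The regularization is (S) and $\rho=\varepsilon$.*

*Then the polyhedron $P_\pi$ of the associated pattern is nonempty, and*

$$
\operatorname{dist}\big((\vartheta,x,u,p,\eta),\,P_\pi\big)\le C\rho .
$$

*In particular, a solution of (3.2) lies within $C\rho$ of $(\vartheta,x,u,p,\eta)$. The constant $C$ depends only on $A$, $K$ and a bound for $\|f\|+\|g\|$.*

*Proof.* See Appendix A. ∎

The choice $\omega=\varepsilon^{1/2}$ in (a) gives $\rho=\varepsilon^{1/2}$ and imposes no condition on $\vartheta$. A fixed $\omega$ gives the order $\varepsilon^{2/3}$.

*Remark 3.4.* The theorem would fail with M-stationarity in place of (3.2). Take $q=1$, $A=K=I$, $f=(1,2)$ and $g=(2,0)$. The loss equals $5-2\vartheta+2\vartheta^2$ on $[0,1]$ and $4+(2-\vartheta)^2$ on $[1,2]$, so $\vartheta=1$ is a strict local maximizer. By Proposition 3.1, it is a limit of local maximizers of the regularized loss, and these give $0$-stationary triples. At $\vartheta=1$ the multipliers are unique: $\lambda=(1,1)$, $p=(1,-1)$, $\eta=(1,0)$. M-stationarity would require $\eta_1p_1=0$, or else $\eta_1\le0$ and $p_1\le0$.

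### 3.3. Convergence of solutions.

If $A$ is singular, a solution of (3.1) need not have a multiplier. This is one reason for allowing residuals in Theorem 3.3. The following penalty argument is standard; see [2].

**Lemma 3.5.** *Fix a point $z^*$ and $\mu\ge0$, and let $\bar z$ minimize $\Phi(z)=\frac12\mathcal E(x)+\frac\mu2\|z-z^*\|^2$ locally on $\Gamma_\varepsilon$. For each $\delta>\mu\|\bar z-z^*\|$ there are $\delta$-stationary triples with $(\vartheta,x)$ arbitrarily close to $\bar z$.*

*Proof.* Choose a closed ball around $\bar z$ on which $\bar z$ is optimal. Let $z^j$ minimize

$$
\Phi(z)+\tfrac12\|z-\bar z\|^2+\tfrac j2\|G_\varepsilon(z)\|^2
$$

over the points of this ball with $\vartheta\ge0$. Comparison with $\bar z$ shows that $G_\varepsilon(z^j)\to0$, and then that $z^j\to\bar z$. For large $j$ the ball constraint is inactive. With $p^j=jG_\varepsilon(z^j)$, the first-order conditions bound the last two residuals in (3.5) by $\mu\|z^j-z^*\|+\|z^j-\bar z\|$. ∎

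For a point $z_\varepsilon=(\vartheta_\varepsilon,x_\varepsilon)$, we define the rate $r_\varepsilon$ in three cases:

- $r_\varepsilon=\varepsilon^{1/2}$ for (P);
- $r_\varepsilon=\varepsilon^{2/3}$ for (P), if every component of $\vartheta_\varepsilon$ is zero or at least a fixed $\kappa\in(0,1]$;
- $r_\varepsilon=\varepsilon$ for (S).

In the second case the constants may depend on $\kappa$.

**Theorem 3.6.** *Let $A,K,f,g$ be arbitrary.*

(a) *Every local solution of (1.1) is a stationary pair.*

(b) *Every local solution $z^*=(\vartheta^*,x^*)$ has a neighborhood $U$ such that, for small $\varepsilon$, each local solution $z_\varepsilon\in U$ of (3.1) lies within $Cr_\varepsilon$ of a local solution of (1.1) with state $x^*$. If $z^*$ is strict, then $U$ contains local solutions of (3.1) for small $\varepsilon$, and they satisfy $\|z_\varepsilon-z^*\|\le Cr_\varepsilon$.*

(c) *For small $\varepsilon$, each global solution $z_\varepsilon$ of (3.1) lies within $Cr_\varepsilon$ of a global solution of (1.1). The optimal values then differ by at most $C\varepsilon$.*

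Part (a) contains [10, Theorem 4.3]. In (b), the rate $\varepsilon^{2/3}$ applies automatically if all $\vartheta_k^*$ are positive and $U$ is small.

*Proof.* (a) We use (P) and, as in [10], a proximal term. Let $z^*$ be optimal on the ball of radius $2r$ around it, and let $V$ be the closed ball of radius $r$. For $\mu\in(0,1]$, let $z_\varepsilon$ minimize the function $\Phi$ of Lemma 3.5 over $\Gamma_\varepsilon\cap V$.

By Proposition 3.1, there is a point of $\Gamma_\varepsilon$ within $C\varepsilon$ of $z^*$, and a point of $\Gamma$ within $C\varepsilon$ of $z_\varepsilon$. Hence

$$
\Phi(z_\varepsilon)\le\tfrac12\mathcal E(x^*)+C\varepsilon,\qquad\mathcal E(x_\varepsilon)\ge\mathcal E(x^*)-C\varepsilon .
$$

It follows that $\mu\|z_\varepsilon-z^*\|^2\le C_1\varepsilon$, with $C_1$ independent of $\mu$. Fix $\mu$ with $\mu C_1<1$. Then $z_\varepsilon\to z^*$ and $\mu\|z_\varepsilon-z^*\|<\varepsilon^{1/2}$. Lemma 3.5 and Theorem 3.3(a) with $\omega=\varepsilon^{1/2}$ yield stationary pairs that converge to $z^*$. The set of stationary pairs is closed by Lemma 3.2.

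(b) First note that

$$
\text{every local solution of (3.1) lies within }Cr_\varepsilon\text{ of a stationary pair.}\tag{3.6}
$$

This follows from Lemma 3.5 with $\mu=0$ and Theorem 3.3. For the rate $\varepsilon^{2/3}$ take $\omega=\kappa/2$; points close enough to $z_\varepsilon$ then have no weight in $(\rho,\omega)$.

Choose $r$ such that $z^*$ is optimal on the ball of radius $2r$, uniquely so if it is strict. By Lemma 3.2, we may also assume that $x^*$ is the only stationary state within $2r$ of $x^*$. A stationary pair in the interior of this ball then has state $x^*$. It is therefore a local solution, and it equals $z^*$ in the strict case. Let $U$ be the open ball of radius $r$. The estimates follow from (3.6).

If $z^*$ is strict, minimize $\mathcal E$ over $\Gamma_\varepsilon\cap\overline U$. By Proposition 3.1, this set is nonempty for small $\varepsilon$, and all cluster points of the minimizers lie in $\Gamma$ and have loss at most $\mathcal E(x^*)$. So the minimizers converge to $z^*$ and are eventually local solutions of (3.1).

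(c) Let $\mathcal E^*$ be the optimal value of (1.1). Proposition 3.1, applied at a fixed solution, gives $\mathcal E(x_\varepsilon)\le\mathcal E^*+C\varepsilon$. The stationary pair in (3.6) thus has loss at most $\mathcal E^*+Cr_\varepsilon$. There are finitely many stationary states, so for small $\varepsilon$ this loss equals $\mathcal E^*$. Finally, $\mathcal E(x_\varepsilon)\ge\mathcal E^*-C\varepsilon$ follows from Proposition 3.1 for (P), and from $r_\varepsilon=\varepsilon$ for (S). ∎

### 3.4. Exact solutions from Newton iterates.

The polyhedron in Theorem 3.3 is computed from the regularized point alone. This allows a final rounding step, in the spirit of active set identification [11] and finite termination of interior point methods [12].

**Algorithm 3.1. Exact recovery.**

(i) Choose $\varepsilon\in(0,1]$ and one of the two regularizations.

(ii) Set $\rho=\varepsilon^{1/2}$ for (P), or $\rho=\varepsilon$ for (S). Compute a $\rho$-stationary triple.

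(iii) Form the associated pattern $\pi$ and solve the linear feasibility problem (3.3).

(iv) If $P_\pi\neq\emptyset$, return one of its points. Otherwise halve $\varepsilon$ and go to (ii).

**Corollary 3.7.** *If step (ii) can always be carried out, Algorithm 3.1 stops after finitely many passes with an exact solution of (3.2). Suppose that in the last pass $\varepsilon$ is sufficiently small and $(\vartheta,x)$ lies in the neighborhood $U$ of a local solution $z^*$ from Theorem 3.6(b). Then the returned state is $x^*$. If $z^*$ is strict, the returned weight is $\vartheta^*$.*

*Proof.* By Theorem 3.3, the algorithm stops at the latest when $\varepsilon\le\varepsilon_0$. Under the additional hypothesis, $P_\pi$ contains a point whose pair is within $C\rho$ of $U$. As in the proof of Theorem 3.6(b), this pair has state $x^*$, and it equals $z^*$ in the strict case. By Lemma 3.2, all points of $P_\pi$ have state $x^*$. Since $P_\pi$ is convex, a second weight would give a segment of feasible points through $z^*$ with the same loss, which strictness excludes. ∎

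Under the hypotheses of [10, Theorem 4.7], the Newton iterates of that paper converge to a $0$-stationary triple. With negative weights set to zero, they therefore complete step (ii) after finitely many iterations. Any other method that reduces the residuals below $\rho$ may be used as well; the corollary itself needs no second-order condition.

## 4. Sharpness of the estimates.

In both examples below, $A=I$, the regularization is (P), and (1.1) has a unique solution $z^*$. Solutions of (3.1) give $0$-stationary triples. As shown in the proof of Theorem 3.6(b), $z^*$ is an isolated stationary pair. The lower bounds thus apply to both Theorem 3.3 and Theorem 3.6.

### 4.1. Positive weights.

**Proposition 4.1.** *Let $q=1$, $A=K=I$, $f=(1,2)$ and $g=(-1,1)$. Then $\vartheta^*=1$ is the unique optimal weight. For small $\varepsilon$, problem (3.1) has global solutions, and they satisfy*

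$$
\vartheta_\varepsilon-\vartheta^*=(1+o(1))\,(\varepsilon^2/6)^{1/3}.
$$

*Proof.* The loss equals $(2-\vartheta)^2+(1-\vartheta)^2$ on $[0,1]$, $1+(\vartheta-1)^2$ on $[1,2]$, and $2$ beyond. By Proposition 3.1, global solutions of (3.1) exist for small $\varepsilon$, and $s=\vartheta_\varepsilon-1\to0$.

At such a solution, $x_2=1-s$ and $x_1+\vartheta_\varepsilon\lambda=1$ with $\lambda=n_\varepsilon'(x_1)$. Thus $x_1>0$, $x_1\to0$ and $\lambda\to1$. The derivative of the regularized loss vanishes, which together with the state equation gives

$$
s=\frac{(1+x_1)\lambda}{1+\vartheta_\varepsilon n_\varepsilon''(x_1)},\qquad\vartheta_\varepsilon(1-\lambda)=s+x_1 .\tag{4.1}
$$

So $s>0$. This forces $x_1<\varepsilon$, since otherwise $\lambda=1$ and $x_1=-s$. As $s\to0$, the first equation yields $s\,n_\varepsilon''(x_1)\to1$.

For $t=x_1/\varepsilon$ we have

$$
1-\lambda=\tfrac12(1-t)^2(2+t),\qquad\varepsilon n_\varepsilon''(x_1)=\tfrac32(1-t^2).\tag{4.2}
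$$

Hence $\varepsilon n_\varepsilon''(x_1)\sim\sqrt{6(1-\lambda)}$, and so $s\sqrt{6(s+x_1)}\sim\varepsilon$. Since $0<x_1<\varepsilon$, this implies $s/\varepsilon\to\infty$, and then $6s^3\sim\varepsilon^2$. ∎

*Remark 4.2.* The exponent $2/3$ is not a defect of the particular quartic. Replace $n_\varepsilon$ by $\varepsilon\nu(\cdot/\varepsilon)$, where $\nu$ is even and convex, $\nu(t)=|t|$ for $|t|\ge1$, and $\nu''$ has a Lipschitz constant $M$. Taylor's formula for the nonnegative function $1-\nu'$ gives $(\nu'')^2\le2M(1-\nu')$. Proposition 3.1 and (4.1) remain valid. They yield $s\sqrt{s+\varepsilon}\ge c\varepsilon$, and hence $s\ge c\varepsilon^{2/3}$.

*Remark 4.3.* The function (S) satisfies $0\le\partial_th_\varepsilon\le1/\varepsilon$ and $h_\varepsilon(0,\theta)=0$. For any regularization with these two properties, the equation $x_1+h_\varepsilon(x_1,\vartheta)=1$ in the example gives $x_1\ge\varepsilon/(1+\varepsilon)$, whereas $x_1^*=0$. The order $\varepsilon$ is therefore optimal in this class.

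### 4.2. Vanishing weights.

**Proposition 4.4.** *For each $q\ge1$ there is an instance with $A=I$ and $n=q+1$ whose unique optimal weight is $\vartheta^*=0$, and for which global solutions of (3.1) exist for small $\varepsilon$ and satisfy*

$$
c\,\varepsilon^{(q+1)/(2q+1)}\le\|\vartheta_\varepsilon-\vartheta^*\|\le C\,\varepsilon^{(q+1)/(2q+1)} .
$$

*Proof.* Write $x=(x_0,\dots,x_q)$. Take $f=(1,0,\dots,0)$, $g_0=g_q=1$ and $g_j=-1$ for $1\le j<q$. Define the priors by

$$
\|K_1x\|_1=|x_1|+|x_0|,\qquad\|K_kx\|_1=|x_k|+|x_0-x_{k-1}|\quad(2\le k\le q),
$$

and add the term $|\frac12(x_0-x_q)|$ to the $q$th prior. Zero rows may be appended to equalize the sizes.

Both the exact and the regularized state satisfy $\langle x,f-x\rangle=\langle a,u\rangle\ge0$, that is, $\|x\|^2\le x_0$. So $0\le x_0\le1$. If $x_0\ge\frac34$, then $|x_j|<\frac12$ for $j\ge1$, and every row containing $x_0$ has $a_i>\frac18$. For $\varepsilon\le\frac18$ the state equations then read

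$$
\begin{aligned}
1-x_0&=\ell:=\vartheta_1+\dots+\vartheta_q+\tfrac12\vartheta_q,\\
x_j+\vartheta_j\lambda_j&=\vartheta_{j+1}\qquad(1\le j<q),\\
x_q+\vartheta_q\lambda_q&=\tfrac12\vartheta_q .
\end{aligned}\tag{4.3}
$$

Here $\lambda_j$ is a subgradient of $|\cdot|$ at $x_j$ in the exact case, and $\lambda_j=n_1'(x_j/\varepsilon)$ in the regularized case.

*The exact problem.* For every $\vartheta$ we have $x_j\ge0$, since replacing a negative $x_j$ by zero lowers the lower-level objective. We also have $x_q=0$, since $|x_q|$ has twice the weight of $|x_0-x_q|$. Hence

$$
\mathcal E\ge q+(1-x_0)^2\ge q+\min(\tfrac14,\ell)^2,
$$

while $\mathcal E=q$ at $\vartheta=0$. So $\vartheta^*=0$ is the unique optimal weight. By Proposition 3.1, global solutions of (3.1) exist for small $\varepsilon$ and tend to $0$, and (4.3) holds for all small $\vartheta$ and $\varepsilon$.

*The regularized problem.* Let $\beta\in(0,1)$ solve $n_1'(\beta)=\frac12$. By (4.3), $x_j\ge0$ and $0\le x_q<\varepsilon\beta$. Thus

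$$
\mathcal E-q+2\varepsilon\beta=\ell^2+\sum_{j=1}^{q-1}(2x_j+x_j^2)+2(\varepsilon\beta-x_q)+x_q^2\tag{4.4}
$$

is a sum of nonnegative terms.

Put $\gamma=\varepsilon^{1/(2q+1)}$ and test with $\vartheta_j=\varepsilon\gamma^{-(q+1-j)}$. Then $\ell^2\le C\gamma^{2q+2}=C\varepsilon\gamma$. Since $\vartheta_{j+1}=\gamma\vartheta_j$ and $n_1'(t)\ge t$ on $[0,1]$, we get $x_j\le\varepsilon\gamma$ for $1\le j<q$. Moreover,

$$
\tfrac12-n_1'(x_q/\varepsilon)=x_q/\vartheta_q\le\gamma ,
$$

and $n_1''$ is bounded below by a positive constant on $[0,\beta]$. So $\varepsilon\beta-x_q\le C\varepsilon\gamma$. Altogether, (4.4) is at most $C\varepsilon\gamma$ at the test point.

At a global solution, each term of (4.4) is therefore at most $C\varepsilon\gamma$. The first term gives $\|\vartheta_\varepsilon\|\le C\gamma^{q+1}$, which is the upper bound. The others give $x_q\ge\varepsilon\beta/2$, $\frac12-n_1'(x_q/\varepsilon)\le C\gamma$, and $x_j\le C\varepsilon\gamma$ for $1\le j<q$. Inserting these in (4.3), we obtain

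$$
\vartheta_{\varepsilon,q}\ge c\,\varepsilon/\gamma,\qquad\vartheta_{\varepsilon,j+1}\le C\gamma(\varepsilon+\vartheta_{\varepsilon,j})\quad(1\le j<q).
$$

For small $\gamma$, downward induction on $j$ yields $\vartheta_{\varepsilon,1}\ge c\,\varepsilon\gamma^{-q}=c\,\gamma^{q+1}$. ∎

Since $(q+1)/(2q+1)\to\frac12$, no exponent larger than $\frac12$ is valid for all $q$.

## 5. Conclusion and outlook.

We have turned the limit passage behind the optimality system of [10] into an error bound that holds for all data and all forward operators. For the regularization of [10], accuracy is lost at degenerate kinks and at weights that tend to zero without vanishing. The rescaled regularization removes both losses. For either choice and small $\varepsilon$, a linear program recovers an exact solution of the limiting system.

Some questions remain. For fixed $q$ and vanishing weights, we have only located the worst-case exponent for (P) in the interval $[\frac12,\frac{q+1}{2q+1}]$. The constants involve Hoffman constants, which can be large, and $\varepsilon_0$ depends on the data. Our proofs use polyhedrality, so they do not cover isotropic total variation or the $\ell_{1/2}$ model.

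## Appendix A. Proof of Theorem 3.3.

We show that $(\vartheta,x,u,p,\eta)$ violates the linear system (3.3) of the associated pattern by at most $C\rho$. In both cases of the theorem, $\varepsilon\le\rho\le\varepsilon^{1/2}\le1$. The constants below depend only on $A$, $K$ and a bound for $\|f\|+\|g\|$.

We shall use explicit formulas for (S). If $\theta_i>\varepsilon$ and $r=a_i/\varepsilon\ge0$, then $n_\varepsilon(r+\theta_i)=r+\theta_i$, and hence

$$
u_i=\tfrac12\big(r+\theta_i-n_\varepsilon(r-\theta_i)\big),\qquad1-\lambda_i=\varepsilon\,\partial_th_\varepsilon(a_i,\theta_i)=\tfrac12\big(1-n_\varepsilon'(r-\theta_i)\big).\tag{A.1}
$$

Negative $a_i$ are covered by symmetry.

(i) *A priori bounds.* Since $h_\varepsilon$ is odd and nondecreasing in $t$, we have $(Ax,u)=DLx$ for a diagonal $D\ge0$. Lemma 2.1 and the first residual in (3.5) give

$$
\|(Ax,u)\|\le\chi\|A^TAx+K^Tu\|\le\chi(\|A^Tf\|+1).
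$$

Next we claim that

$$
|a_i|\le C\varepsilon\quad\text{on inner rows}.\tag{A.2}
$$

This is clear for (P). For (S), put $r=|a_i|/\varepsilon$, so that $r<\theta_i+\varepsilon$. If $\theta_i\le\varepsilon$, then $r<2\varepsilon$. Otherwise (A.1) and $n_\varepsilon(t)\le|t|+\varepsilon$ give $|u_i|\ge\min(r,\theta_i)-\varepsilon\ge r-2\varepsilon$. In both cases $r$ is bounded, which proves (A.2).

By (3.4), also $(Ap,\eta)=D'Lp$ for a diagonal $D'\ge0$. Lemma 2.1 and the second residual give

$$
\|(Ap,\eta)\|\le\chi(\|x-g\|+1).
$$

Take the inner product of the second residual with $x$. Since $\eta_i=0$ on outer rows, (A.2) and the bound on $Ax$ yield

$$
\langle x-g,x\rangle\le\|x\|-\langle Ap,Ax\rangle-\langle\eta,a\rangle\le C(\|x\|+1).
$$

Hence $\|x\|\le C$, and therefore

$$
\|\eta\|\le C.\tag{A.3}
$$

No bound on $\vartheta$ or $p$ is needed.

(ii) *Reduction to one estimate.* We go through the conditions in (3.3).

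The two equations in the first line hold up to $\rho$. The conditions on $\mathcal I$ hold exactly by (2.1). The conditions $a_i=0$ on $\mathcal B\cup\mathcal A$ hold up to $C\varepsilon$ by (A.2). The sign conditions on $\mathcal B$ hold exactly, because $\partial_th_\varepsilon\ge0$. On $\mathcal A$ we have $|u_i|\le\theta_i$, and $|b_i|\le C\rho$ by (A.3).

Let $k\in\mathcal J$. Then $0\le\vartheta_k\le\rho$, and $|u_i-\sigma_i\theta_i|\le2\rho$ for $i\in R_k$. No row of $R_k$ lies in $\mathcal A$. On its outer rows $\sigma_i=\lambda_i$, and on its inner rows $\sigma_ib_i=|b_i|\ge\lambda_ib_i$. The third residual in (3.5) thus gives

$$
c_k\ge\sum_{i\in R_k}\lambda_ib_i\ge-\rho .
$$

Let $k\notin\mathcal J$. Since $\vartheta_k>\rho$, the same residual gives $|\sum_{i\in R_k}\lambda_ib_i|\le\rho$. Hence

$$
|c_k|\le\rho+\sum_{i\in R_k\cap\mathcal A}|b_i|+\sum_{i\in R_k\cap\mathcal B}|\sigma_i-\lambda_i|\,|b_i| .
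$$

All conditions of (3.3) therefore hold up to $C\rho$ once we prove that

$$
|u_i-\sigma_i\theta_i|+|\sigma_i-\lambda_i|\,|b_i|\le C\rho\qquad\text{for }i\in\mathcal B\text{ with }\theta_i>\rho .\tag{A.4}
$$

Such a row satisfies $|b_i|>\rho(1+|\eta_i|)$. By symmetry, we may assume $a_i\ge0$ and $\sigma_i=1$.

(iii) *Proof of (A.4) for (P).* Here $\theta_i\ge\omega$, by the hypothesis on the weights. Put $m_i=1-\lambda_i\in[0,1]$, so that $|u_i-\theta_i|=\theta_im_i$. The identities (4.2) hold for every $t=a_i/\varepsilon\in[0,1)$, and they give

$$
\sqrt{m_i}\le\sqrt{3/2}\,(1-t)\le\varepsilon n_\varepsilon''(a_i).
$$

By (3.4) and (A.3),

$$
\theta_i\sqrt{m_i}\,|b_i|\le\varepsilon|\eta_i|\le C\varepsilon .
$$

Since $|b_i|>\rho$ and $\rho^3=\varepsilon^2/\omega$, it follows that

$$
\theta_im_i\le\frac{C\varepsilon^2}{\theta_ib_i^2}\le\frac{C\varepsilon^2}{\omega\rho^2}=C\rho,\qquad m_i|b_i|\le\sqrt{m_i}\,|b_i|\le\frac{C\varepsilon}{\omega}\le C\rho .
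$$

The last inequality uses $\varepsilon\le\omega^2$.

(iv) *Proof of (A.4) for (S).* Here $\theta_i>\rho=\varepsilon$, so (A.1) applies. It gives

$$
(1-\lambda_i)|b_i|=\varepsilon|\eta_i|\le C\varepsilon .
$$

If $r=a_i/\varepsilon$ were at most $\theta_i-\varepsilon$, then $\lambda_i=0$ and $|b_i|=\varepsilon|\eta_i|$, contrary to $i\in\mathcal B$. The row is inner, so we conclude that $|r-\theta_i|<\varepsilon$. Then

$$
|u_i-\theta_i|=\tfrac12\,|r-\theta_i-n_\varepsilon(r-\theta_i)|\le\varepsilon .
$$

(v) *Conclusion.* The violation of (3.3) is at most $C\rho\le C\varepsilon^{1/2}$. There are finitely many patterns. For those with $P_\pi=\emptyset$, the violation has a common positive lower bound, as noted after (2.2). Choose $\varepsilon_0$ so that $C\varepsilon_0^{1/2}$ is below this bound. Then the associated polyhedron is nonempty, and (2.2) gives the asserted distance estimate. The data $f$ and $g$ enter (3.3) only through the right-hand side, so the Hoffman constants depend on $A$ and $K$ alone. ∎
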